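\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathsf e}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Recovering Outnumbered Gaussian Groups of Arbitrary Shape}
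\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mixtures of $k$ Gaussians in $\R^d$, each of weight at least $w$, together with an $\e$-fraction of arbitrary outliers, where $\e$ may be much larger than $w$. Dmitriev et al.\ solved this list-decodable mixture learning problem for unit covariances and asked about unknown, unequal ones. We answer their question with no restriction on the shapes or scales of the groups. If the groups have pairwise overlap at most $w^C$, our algorithm returns at most $k+(1+\gamma)\e/w$ Gaussians, for any fixed $\gamma>0$, and a group of weight $w_i$ has overlap $\Omega(w_i/(w_i+\e))$ with one of them. The list-size overhead is optimal up to the factor $1+\gamma$. The overlap is optimal up to the square root of a logarithm, even if all other groups are known. The running time is $d^{\poly(k,\,\e/w,\,\log(1/w))}$, so its exponent depends on how heavily a group is outnumbered and only logarithmically on how small it is. The best previous algorithm for this regime takes time $d^{\poly(1/w)}$, returns $2^{\poly(1/w)}$ hypotheses and guarantees overlap $2^{-\poly(1/w)}$.
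\end{abstract}

\section{Introduction}

A population often consists of a few large groups and some rare ones, and the rare groups may be the reason for collecting the data. They are also the most exposed to contamination. A fraction of outliers that is harmless for a large group can exceed the whole weight of a small one, and the outliers can then imitate further small groups. A learner who must not miss any real group has to return more hypotheses than there are groups.

Dmitriev, Buhai, Tiegel, Wolters, Novikov, Sanyal, Steurer and Yang~\cite{DBT} introduced this problem as \emph{list-decodable mixture learning} (LD-ML). Suppose that there are $k$ separated groups with weights $w_i\ge w$ and an $\e$-fraction of outliers. They showed that $k+O(\e/w)$ hypotheses suffice, and that the error for group $i$ is determined by its weight relative to the outliers,
\[
\tilde w_i=\frac{w_i}{w_i+\e},
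\]
as though the other groups were absent. Their method relies on a known common scale, since it splits the sample and prunes hypotheses by Euclidean distance. Their paper ends by asking for an extension to different covariances that the algorithm does not know.

Unknown covariances change the geometry of the problem. A small group may be a very thin slab through the middle of a large one. The two are then almost disjoint as distributions, although they have the same mean and agree in all directions but one. This leads to our question:
\begin{center}
\emph{When groups have arbitrary shapes, is the cost of recovering a small group\\ still governed by $\e/w$ rather than by $1/w$?}
\end{center}

To our knowledge, the only applicable efficient algorithm with a guarantee in total variation is the list-decodable estimator of Ivkov and Kothari~\cite{IK}. It treats everything outside one group as noise. Its list size, error and running time all depend exponentially on a power of $1/w$, even for two groups and $\e=10w$.

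\paragraph{Contributions}
We answer the question positively for the list size and the error. We also do so for the exponent of the running time, up to a dependence on $k$ and $\log(1/w)$. Accuracy is measured by the \emph{overlap} $\ov=1-\TV$, which is affine invariant and remains informative when the error is large. Table~\ref{tab} summarizes the bounds. For two groups and $\e=10w$, we obtain at most $12$ hypotheses and constant overlap in time $d^{\polylog(1/w)}$.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
\toprule
 & \textbf{Best prior work}~\cite{IK} & \textbf{This paper} & \textbf{Limit} (Section~\ref{sec:lb})\\
\midrule
List size & $2^{\poly(1/w)}$ & $k+\lfloor(1+\gamma)\e/w\rfloor$ & $k+\lfloor\e/w\rfloor$\\
Overlap with group $i$ & $2^{-\poly(1/w_i)}$ & $\Omega(\tilde w_i)$ & $O(\tilde w_i\sqrt{\log(2/\tilde w_i)})$\\
Exponent of $d$ & $\poly(1/w)$ & $\poly(k,\e/w,\log(1/w))$ & $\Omega((\e/w)^2)$ and $\Omega(k)$\\
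\bottomrule
\end{tabular}
\caption{Separated Gaussians with unknown covariances, for $\e\ge w$ and fixed $\gamma>0$. The limits in the last row hold for statistical query algorithms. The algorithm of~\cite{IK} does not use separation.}
\label{tab}
\end{table}

The proof has three ingredients. The first is a procedure that finds a nearly Gaussian part of a data set without using sum-of-squares relaxations. The second lets this procedure look inside large groups that have already been learned. The third is a geometric lemma stating that separated Gaussians cannot be combined into a spurious Gaussian unless outliers fill the gaps between them.

\section{Settings}

\subsection{List-decodable mixture learning with arbitrary covariances}

Let $d\ge2$ and $w\in(0,1/2]$. We observe i.i.d.\ samples from
\begin{equation}\label{eq:model}
\cX=\sum_{i=1}^k w_iG_i+\e Q,\qquad G_i=\cN(\mu_i,\Sigma_i),\qquad w_i\ge w,\qquad \sum_i w_i+\e=1,
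\end{equation}
where $Q$ is arbitrary. All Gaussians in this paper are nondegenerate, and we make no other assumption on the $\Sigma_i$. We identify a Gaussian with its density, so that $\ov(G,H)=\int\min(G,H)$.

The algorithm knows $w$ and a number $\ell$ with $k+\e/w\le\ell\le1/w$. The choice $\ell=1/w$ is always valid, and a smaller $\ell$ only saves time and samples. The algorithm does not know $k$, $\e$ or the $w_i$. We count real arithmetic operations, elementary functions and Gaussian draws at unit cost.

\subsection{Notation and known facts}

For a possibly signed measure $\pi$ we write $\pi[f]=\int f\,d\pi$. We write $\pi\preceq_m\pi'$ if $\pi[P^2]\le\pi'[P^2]$ for all polynomials $P$ of degree at most $m$. Let $\Phi=\cN(0,I_d)$. A \emph{quadratic} is a polynomial of degree at most two. Besides standard concentration and hypercontractive inequalities, we use the following results.

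\begin{fact}[\cite{DMR,AAL}]\label{f:near}
If $\TV(\Phi,\cN(\mu,\Sigma))\le\tau\le10^{-3}$, then $\|\mu\|\le200\tau$ and $\|\Sigma-I\|_F\le200\tau$.
\end{fact}

For Gaussians with $\TV(G,H)\le\tau\le10^{-3}$, direct computation then gives $\int H^2/G\le2$ and shows that the quadratic $\log(G/H)$ has norm $O(\tau)$ in $L^2(G)$. Hence, for all sets $A$ and all $\xi\in(0,1/2]$,
\begin{equation}\label{eq:near}
H(A)\le\sqrt{2G(A)},\qquad G\bigl(\log(G/H)>C_0\tau\log(1/\xi)\bigr)\le\xi,
\end{equation}
where $C_0$ is an absolute constant.

\begin{fact}[Robust estimation~\cite{DKKLMS}]\label{f:rme}
Given $\tau$ below an absolute constant and samples from a distribution within total variation distance $\tau$ of a Gaussian $G$, one can find a Gaussian within distance $O(\tau\log^{3/2}(1/\tau))$ of $G$, with probability $1-\xi$, in time $\poly(d,1/\tau,1/\xi)$.
\end{fact}

\begin{fact}[Dilation~\cite{NSV,Fra}]\label{f:nsv}
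For a Gaussian $H$, a quadratic $p$, $t>0$ and $\lambda\ge1$, we have $H(|p|\ge16\lambda^2t)\le H(|p|\ge t)^\lambda$.
\end{fact}

\begin{fact}[Anti-concentration~\cite{CW,Kane}]\label{f:anti}
For a quadratic $p$ of variance one under $\Phi$, both $\Phi(|p|\le\tau^2)$ and $\Phi(|p|\le\tau\|\nabla p\|)$ are $O(\tau)$.
\end{fact}

\section{Main results}

\subsection{Upper bounds}

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds. Let $\cX$ be as in \eqref{eq:model}, with $\ov(G_i,G_j)\le w^C$ for all $i\ne j$. There is an algorithm that, given $w$, $\ell$ and $\zeta\in[w,1]$, uses
\[
d^{\,(C\ell\log(1/w)/\zeta)^{O(1)}}
\]
samples and time and, with probability at least $1-w$, returns a list $L$ of Gaussians such that
\[
|L|\le k+(1+\gamma)\frac{\e}{w}
\]
and for every $i\in[k]$ some $H\in L$ satisfies
\[
\ov(G_i,H)\ge\Omega(\gamma\tilde w_i)\qquad\text{and}\qquad \TV(G_i,H)\le(1+\gamma)\frac{\e}{w_i}+\zeta .
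\]
\end{theorem}

The overlap bound is the relevant one for outnumbered groups, and it holds already for $\zeta=1$. The total variation bound is the relevant one for large groups. If $\e<w/(1+\gamma)$, the list has no overhead at all.

A part of the same algorithm works without separation.

\begin{theorem}\label{thm:nosep}
Let $\cX$ be as in \eqref{eq:model} and $\gamma\in(0,1)$. There is an algorithm with running time $d^{\widetilde O(1/(\gamma w)^2)}\,2^{\poly(1/(\gamma w))}$ that, with probability at least $1-w$, returns at most $(1+\gamma)/w$ Gaussians such that every $G_i$ has overlap $\Omega(\gamma w_i)$ with one of them.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\paragraph{Comparison with prior work}
For unit covariances, our separation condition says that the means are at distance of order $\sqrt{\log(1/w)}$ or more. This is the condition of~\cite{DBT}, and below this order polynomially many samples no longer suffice to learn the parameters~\cite{RV}. For an outnumbered group, the mean error $O(\sqrt{\log(1/\tilde w_i)})$ of~\cite{DBT} corresponds to overlap $\tilde w_i^{O(1)}$. Theorem~\ref{thm:main} removes the assumption on the covariances and reduces the constant in the list-size overhead to $1+\gamma$. The algorithm of~\cite{DBT} is faster when it applies, and it also covers non-Gaussian groups. Theorem~\ref{thm:nosep} improves the list size and the overlap of~\cite{IK} exponentially in the model \eqref{eq:model}. The algorithm of~\cite{IK} also tolerates deletion of inliers, which we do not consider.

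\subsection{Lower bounds and optimality}\label{sec:lb}

As observed in~\cite{DBT}, the outliers can form $\lfloor\e/w\rfloor$ distant copies of a group of weight $w$, so $k+\lfloor\e/w\rfloor$ hypotheses are necessary. The next proposition treats the error and the running time. Part~(b) adapts the parallel pancakes construction of~\cite{DKS17}.

\begin{proposition}\label{prop:lb}
Fix the weights and $\e>0$, and let $\alpha=\tilde w_1$. The following statements hold for large $d$, even if $G_2,\dots,G_k$ are known and arbitrarily far away.
\begin{enumerate}[(a)]
\item For every algorithm whose list size is bounded independently of $d$, there is an instance on which, with probability at least $3/4$, every hypothesis $H$ has
\[
\ov(G_1,H)=O\bigl(\alpha\sqrt{\log(2/\alpha)}\bigr)\qquad\text{and}\qquad\TV(G_1,H)=\Omega(1-\alpha).
\]
\item Let $\alpha\le1/10$ and fix $\tau>0$. A statistical query algorithm that returns $\poly(d)$ Gaussians, one of which has overlap at least $\tau$ with $G_1$, needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(1/\alpha^2)}$.
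\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lb}. Without outliers, separated mixtures with suitably small weights already have statistical query complexity $d^{\Omega(k)}$~\cite{DKS17}. Thus, in this model, the exponent has to grow polynomially with the list size $k+\e/w$.

\section{Algorithm sketch}

Like~\cite{DBT}, we use an inner and an outer stage, but neither can rely on distances between hypotheses. Overlap has no useful triangle inequality: $\cN(0,\sigma^2)$ and $\cN(1,\sigma^2)$ both have overlap $\Omega(\sigma)$ with $\cN(0,1)$, yet only $e^{-\Omega(1/\sigma^2)}$ with each other. We work instead with \emph{pieces}. A piece is a weighted part of the sample that agrees with some Gaussian, up to a small error $\eta$, on all sets defined by two quadratic inequalities. Two Gaussians are best distinguished by a quadratic inequality, so a piece that shares points with a group must overlap it.

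\subsection{Inner stage: finding a Gaussian piece}

We maintain a distribution $Y$ on the sample, initially uniform. Suppose that we can name a bounded function whose averages under $Y$ and under a target group differ. We guess the sign of the difference and make a multiplicative update. A correct guess reduces the relative entropy of the group with respect to $Y$, which starts at about $\log(1/w)$. Few guesses are therefore needed, and we can afford to restart until all of them are correct.

To name such a function, we use the stability of Gaussians under averaging. If $\sum c_i=\sum c_i^2=1$ and the $x_i$ are independent draws from a Gaussian, then $\sum c_ix_i$ has the same law, whatever the mean and covariance. We filter $Y$ until its moments are dominated by those of its own average. If little mass is removed, a bootstrapping argument shows that $Y$ is nearly Gaussian. Otherwise $Y$ violates an identity that every Gaussian satisfies, and a hybrid argument turns the violation into the function we need.

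\subsection{Looking inside large groups}

The inner stage takes time $d^{\poly(1/\eta)}$, so we need $\eta$ to be much larger than $w$. At that accuracy a large group can conceal a small one. We therefore learn the large groups first and subtract slightly lighter synthetic copies of them from the sample. This leaves a signed measure of small total mass, in which the next group is prominent. Whenever the current Gaussian shares mass with a learned group, filtering this signed measure against it yields a new function for the update. The inner stage can thus be made to return pieces that avoid all learned groups.

\subsection{Outer stage: covering the sample}

The outer stage first learns the groups that are much heavier than $\ell w$, in decreasing order of weight. It then repeatedly selects the piece that covers the most uncovered mass. The danger is a piece assembled from parts of several groups. By Fact~\ref{f:nsv}, a Gaussian that meets several separated groups has much more mass in the gaps between them than on all but one of them, and only outliers can supply this mass. Consequently, apart from one piece per group, the selected pieces cover mass little more than $\e$. Each covers almost $w$, which bounds the list size. A group that has no accurate piece must share a constant fraction of its points with pieces of total weight $O(\e)$, which gives overlap $\Omega(w_i/\e)$.

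\section{Related work}

\paragraph{List-decodable estimation}
Efficient list-decodable mean estimation goes back to~\cite{CSV}, with optimal error for Gaussians in~\cite{DKS18}. For unit covariance, a longer list of dimension-free size gives arbitrarily small error~\cite{CCKL}. Proposition~\ref{prop:lb}(a) shows that this fails for unknown covariance; its one-dimensional example appears in~\cite{IK}. Besides~\cite{IK}, unknown covariances are treated in~\cite{DKLPP}, in fully polynomial time but in a relative Frobenius norm that does not control overlap.

\paragraph{Robust mixture learning}
Separated non-spherical Gaussians can be clustered robustly when $\e$ is well below the smallest weight~\cite{BK,DHKK,IK}. For fixed $k$ and small $\e$, the mixture density can be learned robustly without separation~\cite{BDJKKV,LM}. Without outliers, it can be learned to constant accuracy in time $d^{\poly(1/w)}$~\cite{CK}. These guarantees do not cover groups lighter than the outliers.

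\paragraph{Techniques}
The characterization of Gaussians by stability is due to P\'olya~\cite{Polya}. The entropy argument is the standard one behind boosting and weak regularity~\cite{TTV}. Filtering comes from~\cite{DKKLMS}, and filtering until all low-degree squares are dominated was used in~\cite{GSSV}. Certifying a distribution by moments and sandwiching polynomials is the method of testable learning~\cite{GKK}. Our polynomials are built by the Fourier mollification of~\cite{DKN}. Their degree $\widetilde O(\eta^{-2})$ matches the recent bound of Diakonikolas and Kane~\cite{DK26} for one polynomial threshold function. We include a proof because we need two thresholds and a fourth moment bound.

\section{Discussion and future work}

The result concerns complexity only. The constant $C$ and the polynomial in the exponent are large, and we have not optimized them. We do not know whether $\log(1/w)$ can be removed from the exponent, which would give polynomial time for every fixed list size. There is also a gap of $\sqrt{\log(2/\tilde w_i)}$ in the overlap. Finally, the inner stage uses Gaussian stability in an essential way, so other log-concave groups would need a new argument.

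\begin{thebibliography}{99}\small
\bibitem{DBT} D.~Dmitriev, R.-D.~Buhai, S.~Tiegel, A.~Wolters, G.~Novikov, A.~Sanyal, D.~Steurer, F.~Yang. Robust mixture learning when outliers overwhelm small groups. arXiv:2407.15792, 2024.
\bibitem{IK} M.~Ivkov, P.~Kothari. List-decodable covariance estimation. STOC 2022.
\bibitem{DMR} L.~Devroye, A.~Mehrabian, T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\bibitem{AAL} J.~Arbas, H.~Ashtiani, C.~Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.
\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem{NSV} F.~Nazarov, M.~Sodin, A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. Algebra i Analiz 14, 2002.
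\bibitem{Fra} M.~Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. Electron.\ J.\ Probab.\ 14, 2009.
\bibitem{CW} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math.\ Res.\ Lett.\ 8, 2001.
\bibitem{Kane} D.~Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS 2011.
\bibitem{RV} O.~Regev, A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS 2017.
\bibitem{DKS17} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem{CSV} M.~Charikar, J.~Steinhardt, G.~Valiant. Learning from untrusted data. STOC 2017.
\bibitem{DKS18} I.~Diakonikolas, D.~Kane, A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
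\bibitem{CCKL} Z.~Chen, S.~Compton, D.~Kane, J.~Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.
\bibitem{DKLPP} I.~Diakonikolas, D.~Kane, J.~Lee, A.~Pensia, T.~Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966, 2023.
\bibitem{BK} A.~Bakshi, P.~Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970, 2020.
\bibitem{DHKK} I.~Diakonikolas, S.~Hopkins, D.~Kane, S.~Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417, 2020.
\bibitem{BDJKKV} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~Kane, P.~Kothari, S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
\bibitem{LM} A.~Liu, A.~Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.
\bibitem{CK} S.~Chen, A.~Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.
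\bibitem{Polya} G.~P\'olya. Herleitung des Gau\ss schen Fehlergesetzes aus einer Funktionalgleichung. Math.\ Z.\ 18, 1923.
\bibitem{TTV} L.~Trevisan, M.~Tulsiani, S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\bibitem{GSSV} S.~Goel, A.~Shetty, K.~Stavropoulos, A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. NeurIPS 2024.
\bibitem{GKK} A.~Gollakota, A.~Klivans, P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.
\bibitem{DKN} I.~Diakonikolas, D.~Kane, J.~Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.
\bibitem{DK26} I.~Diakonikolas, D.~Kane. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
\bibitem{DKbook} I.~Diakonikolas, D.~Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.
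\end{thebibliography}

\appendix

\section{Algorithms and guarantees for the two stages}

\subsection{Parameters and sample}

Call a set \emph{simple} if it is a Boolean combination of at most two sets $\{p\ge0\}$ with $p$ quadratic. The following lemma is proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
For $\eta_0\in(0,1/2)$ there is an even $m=O(\eta_0^{-2}\log^5(1/\eta_0))$ with the following property. For every Gaussian $H$ and simple set $A$, some polynomial $P_A\ge\one_A$ of degree at most $m/2$ satisfies $H[P_A^2]\le H(A)+\eta_0$ and $H[P_A^4]\le H(A)+\eta_0$.
\end{lemma}

Let $\gamma_0=10^{-5}\gamma$, $\kappa=10^{-5}\gamma_0^2$ and $\lambda=2+2/\kappa$. For Theorem~\ref{thm:main}, put
\[
\xi=w^{C_1},\qquad \Lambda=\log(1/\xi),\qquad \Theta=\ell\Lambda/\zeta,\qquad \eta=\Theta^{-8},\qquad\eta_0=\eta^5/3000.
\]
Take $m$ from Lemma~\ref{lem:poly}, let $r$ be the least perfect square above $(54m^2/\eta_0)^5$, and set
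\[
\delta=\Bigl(\frac{\eta_0}{48r}\Bigr)^2,\qquad\beta=\frac{\eta_0\delta}{16r}.
\]
Then $m,r,1/\beta\le\Theta^{O(1)}$ and $\Lambda\le\Theta\le\Lambda/w^2$. We can therefore choose $C_1=C_1(\gamma)$ so large that
\begin{equation}\label{eq:xi}
\xi\le(w\beta)^4
\end{equation}
and $\Theta$ exceeds any given constant depending on $\gamma$. Finally, $C=(16\lambda^2+1)C_1$ gives
\begin{equation}\label{eq:sep}
\ov(G_i,G_j)\le\xi^{16\lambda^2+1}\qquad(i\ne j).
\end{equation}
For Theorem~\ref{thm:nosep}, we instead take $\eta=\gamma_0w/100$ and $\eta_0=\eta/100$, define $m,r,\delta,\beta$ as above, and let $\xi=(w\beta)^4$.

Draw a sample $S$ of size $n=d^{O(m)}\xi^{-3}$, regarding repeated points as distinct. It splits into groups $S_1,\dots,S_k$ and outliers $S_0$. Let $U$ and $U_i$ be the uniform distributions on $S$ and $S_i$, and let $v_i=U(S_i)$. Let $\cA$ be the class of Boolean combinations of at most three sets $\{q\ge0\}$ with $\deg q\le2m$. It has VC dimension $d^{O(m)}$. So with probability $1-\xi$,
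\begin{equation}\label{eq:sample}
v_0\le\e+\xi,\qquad|v_i-w_i|\le\xi,\qquad|U_i(A)-G_i(A)|\le\xi\qquad(i\in[k],\ A\in\cA).
\end{equation}
We condition on this event. Bounds for sets in $\cA$ extend by integration to $[0,1]$-valued functions whose superlevel sets lie in $\cA$.

\subsection{Inner stage guarantees}

\begin{definition}
A \emph{background} consists of a set $F\subseteq[k]$, Gaussians $H_i$ with $\TV(G_i,H_i)\le10^{-3}$ for $i\in F$, and a nonnegative measure $V$ on at most $kn$ points such that
\begin{equation}\label{eq:bg}
V(A)\le U(A\cap S_F)+\sqrt\xi\quad\text{for all }A\in\cA,\qquad\text{where }S_F=\textstyle\bigcup_{i\in F}S_i.
\end{equation}
Its \emph{deficit} is $1-V(\R^d)$. The algorithm sees only the $H_i$ and $V$. The \emph{empty} background has $F=\emptyset$ and $V=0$.
\end{definition}

\begin{definition}
A \emph{piece of level $a$} is a pair of a nonnegative measure $\nu$ on $S$ and a Gaussian $H$ such that
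\[
a\nu\le U,\qquad1-\eta\le\nu(S)\le1,\qquad|\nu(A)-H(A)|\le\eta\ \text{ for all simple }A.
\]
\end{definition}

\begin{theorem}[Inner stage]\label{thm:inner}
There is a procedure $\operatorname{InnerStage}(a,\rho,b)$ whose input is $a\in[w/2,1]$, a function $\rho:S\to[0,1]$, a number $b$, and a background that is empty or has deficit at most $a/\eta$. It runs in time $d^{O(m)}\exp(\poly(1/\eta,\log(1/\xi)))$ and has the following guarantees.
\begin{enumerate}[(i)]
\item It either fails or returns a piece $(\nu,H)$ of level $a$ with $\nu[\rho]\ge b-\eta$ and $\nu(S_F)\le\eta$.
\item If some $j\in[k]\setminus F$ has $v_j\ge a$ and $U_j[\rho]\ge b$, then it fails with probability at most $\xi$.
\end{enumerate}
For the empty background, this also holds without separation and with the parameters of Theorem~\ref{thm:nosep}.
\end{theorem}

The proof is in Appendix~\ref{app:inner}.

\subsection{Outer stage algorithm and guarantees}

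The next three lemmas are proved in Appendix~\ref{app:outer}. The first does not need separation.

\begin{lemma}\label{lem:ov}
A piece of level $a$ satisfies $\ov(G_i,H)\ge\min(1,a/v_i)\,\nu(S_i)-2\eta$ for all $i\in[k]$.
\end{lemma}

\begin{lemma}[Pieces do not straddle groups]\label{lem:owner}
To every piece of level $a\ge w/2$ we can assign an \emph{owner} $i\in[k]$ such that
\begin{align}
\sum_{j\in[k]\setminus\{i\}}\nu(S_j)&\le\kappa\,\nu(S_0)+8k\eta,\label{eq:stray}\\
\TV(G_i,H)&\le(1+\kappa)\nu(S_0)+(1-a/v_i)_++11k\eta.\label{eq:tv}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:bg}
Suppose that we are given $a\ge w$ and Gaussians $H_i$ with $\TV(G_i,H_i)\le10^{-3}$ for $i\in F$, and that $\e+\sum_{j\in[k]\setminus F}w_j\le2\ell a$. With fresh samples and $\poly(n)$ time we can complete the $H_i$ to a background of deficit at most $a\Theta^5$, with probability $1-O(k\xi)$.
\end{lemma}

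\begin{algo}[Outer stage]\label{alg:outer}
Start with $L=\emptyset$, $a=1$ and $\rho\equiv1$.
\begin{enumerate}
\item \emph{Large groups.} While $a\ge10^4\ell w$, build a background from $L$ and $a$ by Lemma~\ref{lem:bg}, and call $\operatorname{InnerStage}(a,\rho,0)$. If it returns $(\nu,H)$, add $H$ to $L$. Otherwise replace $a$ by $(1-\eta)a$.
\item Let $\bar a$ be the current value of $a$. Build a background from $L$ and $\bar a$, and keep it fixed.
\item \emph{Small groups.} Repeat the following round. Call $\operatorname{InnerStage}(a,\rho,b)$ for all powers $a\in[(1-2\eta)w,1]$ of $1-\eta$ and all multiples $b\in[1-2\gamma_0,1]$ of $\eta$. If all calls fail, return $L$. Otherwise select a returned piece with the largest \emph{gain} $a\nu[\rho]$, add its Gaussian to $L$, and replace $\rho$ by $\rho\,(1-a\,d\nu/dU)$.
\end{enumerate}
\end{algo}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:nosep}}\label{app:main}

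We will see that Step~1 adds at most $k$ Gaussians and that Step~3 selects at most $2/w$ pieces. By \eqref{eq:xi} and a union bound, with probability at least $1-w$ the event \eqref{eq:sample} holds and all subroutines meet their guarantees. We assume this throughout. The notation $j\notin F$ means $j\in[k]\setminus F$.

\subsection{Large groups}

We show by induction that during Step~1 the list is $(H_i)_{i\in F}$ for a set $F\subseteq[k]$ such that
\[
\TV(G_i,H_i)\le\min\{10^{-3},\,(1+\gamma)\e/w_i+\zeta\}\quad(i\in F),\qquad v_j\le\frac a{1-\eta}\quad(j\notin F).
\]
This holds initially. Since $\e\le(\ell-k)w$ and $a\ge w$, it implies the hypothesis of Lemma~\ref{lem:bg}. The resulting deficit is at most $a\Theta^5\le a/\eta$, so Theorem~\ref{thm:inner} applies.

If the call fails, then $v_j<a$ for all $j\notin F$, and the invariant holds at the next level. Suppose that it returns a piece with owner $i$. Then $\nu(S_0)\le(\e+\xi)/a\le10^{-4}+\eta$, so \eqref{eq:stray} gives $\nu(S_i)>1/2$. Hence $i\notin F$, and so $a\ge(1-\eta)v_i\ge(1-2\eta)w_i$. Now \eqref{eq:tv} gives $\TV(G_i,H)\le(1+\kappa)\e/a+O(k\eta)$, which implies both required bounds.

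From now on $F$ is fixed, and its groups satisfy the theorem. Since $\bar a<10^4\ell w$, the background of Step~2 has deficit at most $\bar a\Theta^5\le w/(2\eta)$. It is therefore valid for all calls in Step~3. Moreover, $U(S\setminus S_F)\le3\ell\bar a=O(\ell^2w)$.

\subsection{Small groups}\label{app:small}

We say that a selected piece \emph{claims} the measure $a\rho\nu$, with $\rho$ taken before the update. Then $\rho U$ is always the unclaimed part of $U$, so the claims sum to at most $U$. The gain of a piece is the mass of its claim, and
\begin{equation}\label{eq:gain}
a\ \ge\ \text{gain}\ \ge\ (1-3\gamma_0)a\ \ge\ (1-4\gamma_0)w.
\end{equation}
Suppose that $j\notin F$ has $U_j[\rho]\ge1-\gamma_0$ at the start of a round. Apply Theorem~\ref{thm:inner} with the largest available $a\le v_j$ and $b\le U_j[\rho]$. It shows that the round selects a piece with
\begin{equation}\label{eq:greedy}
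\text{gain}\ \ge\ v_jU_j[\rho]-3\eta v_j.
\end{equation}
Such rounds continue until $U_j[\rho]<1-\gamma_0$. Therefore, for every $j\notin F$,
\begin{equation}\label{eq:hit}
\text{the selected pieces of level at least $v_j/2$ claim more than $\gamma_0v_j$ from $S_j$.}
\end{equation}

Every piece claims at least $a/2$ outside $S_F$, so the levels sum to $O(\ell^2w)$. Put $\err=\ell^4\eta w\le w\Theta^{-4}$; this quantity will absorb all lower-order terms.

\paragraph{Primary and extra pieces}
For $j\notin F$, let $D_j$ be the sum of $a\nu(S_j)$ over the pieces selected in Step~3 whose owner is not $j$. Let $D=\sum_{j\notin F}D_j$. Call $j$ \emph{damaged} if $D_j>\gamma_0v_j$.

Let $j$ be undamaged. Until a piece with owner $j$ is selected, we have $v_jU_j[\rho]\ge v_j-D_j\ge(1-\gamma_0)v_j$. By \eqref{eq:greedy}, such a piece is eventually selected, and the first one has gain at least $v_j-D_j-3\eta v_j$. We call it the \emph{primary} piece of $j$. Its level is at least its gain, so \eqref{eq:tv} gives
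\begin{equation}\label{eq:prim}
\TV(G_j,H)\le(1+\kappa)\nu(S_0)+D_j/v_j+O(k\eta).
\end{equation}
Call all other pieces \emph{extra}, and let $E$ be their total gain. The total gain of all pieces is at most $\e+\sum_{j\notin F}v_j+O(\err)$. We subtract the gains of the primary pieces and use $v_j<D_j/\gamma_0$ for damaged $j$. This gives
\begin{equation}\label{eq:E}
E\le\e+D/\gamma_0+O(\err).
\end{equation}

\paragraph{Bounding $D$}
Call a piece \emph{clean} if it is primary and $\nu(S_0)\le10^{-4}$. By \eqref{eq:prim}, a clean piece with owner $j$ has $\TV(G_j,H)\le10^{-3}$. For $i\ne j$ and $W=\{G_i\ge G_j\}$, the bounds \eqref{eq:near} and \eqref{eq:sep} give
\[
\ov(G_i,H)\le H(W)+G_i(W^c)\le\sqrt{2G_j(W)}+G_i(W^c)\le\eta.
\]
By Lemma~\ref{lem:ov}, $a\nu(S_i)\le3\eta\max(a,v_i)$. Hence the clean pieces contribute $O(\err)$ to $D$ in total.

A primary piece that is not clean claims at least $(10^{-4}-3\gamma_0)a\ge a/(2\cdot10^4)$ from $S_0$, because $\nu[1-\rho]\le3\gamma_0$. So the total level $M$ of all pieces that are not clean satisfies
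\[
M\le2E+2\cdot10^4\e+O(\err).
\]
By \eqref{eq:stray}, $D\le\kappa M+O(\err)$. Together with \eqref{eq:E} this gives $D\le2\kappa D/\gamma_0+20002\,\kappa\e+O(\err)$. Our choice of $\kappa$ and $\Theta$ now yields
\begin{equation}\label{eq:final}
D\le\gamma_0^2\e+O(\err),\qquad E\le(1+\gamma_0)\e+\gamma_0w,\qquad M=O(\e+w).
\end{equation}

\paragraph{(i) Error}
Fix $j\notin F$. The total variation bound is trivial if $\e\ge w_j$. If $\e<w_j$, then $j$ is undamaged by \eqref{eq:final}, and its primary piece has level $a\ge(1-2\gamma_0)w_j$. Since $\nu(S_0)\le(\e+\xi)/a$, the bounds \eqref{eq:prim} and \eqref{eq:final} give
\[
\TV(G_j,H)\le(1+\gamma)\e/w_j+O(\Theta^{-4}).
\]
The last term is at most $\min(\zeta,1/4)$. This also proves the overlap bound when $\e\le w_j/4$.

Now let $\e>w_j/4$, so that $M=O(\e)$. If $j$ has a clean primary piece, we are done. Otherwise the clean pieces claim only $O(\err)$ from $S_j$. By \eqref{eq:hit}, the other pieces of level at least $v_j/2$ claim at least $\gamma_0v_j/2$ from $S_j$. Their levels sum to at most $M$, so one of them has $\nu(S_j)\ge\gamma_0v_j/(2M)$. By Lemma~\ref{lem:ov},
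\[
\ov(G_j,H)\ge\frac{\gamma_0v_j}{4M}-2\eta=\Omega(\gamma w_j/\e),
\]
where we used $w_j/\e\ge1/\ell$ to absorb $\eta$. The member of $L$ closest to $G_j$ satisfies both error bounds.

\paragraph{(ii) List size}
Step~1 and the primary pieces contribute at most $k$ Gaussians together. If there are $N\ge1$ extra pieces, then \eqref{eq:gain} and \eqref{eq:final} give $N(1-5\gamma_0)w\le(1+\gamma_0)\e$. Hence $N\le(1+\gamma)\e/w$.

The running time is $d^{O(m)}\exp(\Theta^{O(1)})=d^{\Theta^{O(1)}}$. This proves Theorem~\ref{thm:main}.\qed

\subsection{Without separation}

Run only Step~3, with the empty background. The derivation of \eqref{eq:gain}--\eqref{eq:hit} did not use separation. The gains sum to at most one, so $|L|\le(1+\gamma)/w$ and the levels sum to at most two. By \eqref{eq:hit}, for every $j$ some piece of level at least $v_j/2$ has $\nu(S_j)\ge\gamma_0v_j/2$. Lemma~\ref{lem:ov} gives $\ov(G_j,H)\ge\gamma_0v_j/4-2\eta\ge\gamma_0w_j/5$. Since $m=\widetilde O(1/(\gamma w)^2)$, Theorem~\ref{thm:nosep} follows.\qed

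\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}

\subsection{Distributions dominated by their own average}

Let $(r+\sqrt r)/2$ of the numbers $c_1,\dots,c_r$ equal $r^{-1/2}$ and let the others equal $-r^{-1/2}$. Then $\sum c_i=\sum c_i^2=1$. For a nonnegative measure $\pi$, let $Z(\pi)$ be the image of $\pi^{\otimes r}$ under $(x_1,\dots,x_r)\mapsto\sum c_ix_i$. The map $Z$ is monotone, commutes with affine maps, and fixes every Gaussian.

\begin{lemma}\label{lem:rigid}
Let $Y$ be a finitely supported probability measure with nonsingular covariance, and let $H$ be the Gaussian with the same mean and covariance. If $Y\preceq_m2Z(Y)$, then $Z(Y)\preceq_m(1+\eta_0)H$.
\end{lemma}

\begin{proof}
We may assume $H=\Phi$. Norms are taken in $L^2(\Phi)$. Let $K\ge1$ be the least number such that $Y\preceq_jK^{2j}\Phi$ for all $1\le j\le m$. Put $\theta=r^{-2/5}$.

Write a polynomial of degree at most $m$ as a sum $P=\sum_sP_s$ of its Hermite components. For $s+t\le2$ we have $Y[P_sP_t]=\Phi[P_sP_t]$. For $s+t\ge3$,
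\[
|Y[P_sP_t]|\le K^{s+t}\|P_s\|\|P_t\|\le\tfrac12K^{2s}\theta^{t-s}\|P_s\|^2+\tfrac12K^{2t}\theta^{s-t}\|P_t\|^2.
\]
Summing the geometric series gives
\begin{equation}\label{eq:diag}
Y[P^2]\le\sum_sh_s\|P_s\|^2,
\end{equation}
where $h_0=1+2\theta^3$, $h_1=1+2K^2\theta$, $h_2=2K^4/\theta$, and $h_s=2K^{2s}\theta^{-s}$ for $s\ge3$. With $B=K^2/\theta^2$ we have $h_s\le h_1B^{s-1}$ for all $s\ge1$.

Inequality \eqref{eq:diag} compares two positive semidefinite forms, so it is preserved by taking $r$-th tensor powers. We apply the tensorized inequality to $P(\sum c_ix_i)$. By the Hermite addition formula, $P_t(\sum c_ix_i)$ is a sum of components of Hermite multidegree $(s_1,\dots,s_r)$ with $\sum s_i=t$, whose squared norms are $\binom t{s_1,\dots,s_r}r^{-t}\|P_t\|^2$. Hence
\[
Z(Y)[P^2]\le\sum_t\|P_t\|^2\;\mathbb E\prod_{i=1}^rh_{s_i},
\]
where the $s_i$ are the loads after throwing $t$ balls independently into $r$ bins. Throw the balls one at a time. Charge a factor $h_1$ to a ball that lands in an empty bin and a factor $B$ to any other ball. The second case has conditional probability at most $m/r$. With $\sigma=3mr^{-1/5}$ we get
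\[
\mathbb E\prod_ih_{s_i}\le h_0^r\,(h_1+mB/r)^t\le e^\sigma(1+\sigma K^2)^t.
\]
Thus $Z(Y)\preceq_je^\sigma(1+\sigma K^2)^j\Phi$ for all $j\le m$. Note that $\sigma\le\eta_0/(18m)$. The hypothesis and the minimality of $K$ give $K^2\le4(1+\sigma K^2)$, and so $K^2\le8$. Therefore $Z(Y)\preceq_me^{9\sigma m}\Phi\preceq_m(1+\eta_0)\Phi$.
\end{proof}

\subsection{The filter and the self-test}

Let $\pi$ be a finitely supported signed measure and $\pi'$ a nonnegative measure with known moments. To \emph{filter $\pi$ against $\pi'$}, start with $q=0$ and call a point of $\pi$ \emph{live} if $q<1$ there. While some $P$ of degree at most $m$ satisfies $\pi[\one_{q<1}P^2]>\pi'[P^2]$, add $tP^2$ to $q$, where $t$ is the largest value that keeps $q\le1$ at all currently live points. Finding $P$ amounts to testing a matrix of size $d^{O(m)}$ for positive semidefiniteness.

Every step removes a live point and increases $\pi[\min(1,q)]$ by exactly $t\pi[\one_{q<1}P^2]\ge t\pi'[P^2]$. So the filter stops after at most $|\operatorname{supp}\pi|$ steps, with
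\begin{equation}\label{eq:filter}
\one_{q<1}\,\pi\preceq_m\pi'\qquad\text{and}\qquad\pi'[q]\le\pi[\min(1,q)].
\end{equation}

Given a probability measure $Y$ on $S$, call $\phi:S\to[0,1]$ a \emph{witness for $j$} if $|U_j[\phi]-Y[\phi]|\ge\beta$. Let $p_*=\beta(w/2)^r/r$.

\begin{lemma}[Self-test]\label{lem:test}
Given $Y$, in time $\poly(n,r)$ we can do one of the following.
\begin{enumerate}[(a)]
\item Return a Gaussian $H$ such that $|Y(A)-H(A)|\le6\eta_0$ for all simple $A$, and $Y(q\ge1)\le\delta+2H[q]$ whenever $q$ is a sum of squares of polynomials of degree at most $m$.
\item Return at most two random functions such that, for every $j\in[k]$, with probability at least $p_*$ one of them is a witness for $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_q=\one_{q<1}Y$ and $f=\min(1,q)$. Filter $Y$ against $(1+\eta_0)Z(Y_q)$, recomputing the moments of this measure by $r$ convolutions after every step. Stop early, shortening the last step, if $Y[f]$ reaches $\delta$.

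\emph{Case 1: the filter ends with $Y[f]<\delta$.} Then $Y_q$ has mass at least $1-\delta$, and its normalization $Y'$ satisfies $Y'\preceq_m(1+\eta_0)Z(Y')$. If $Y'$ lies in a hyperplane, return the indicator of that hyperplane, which is a witness for every $j$ by \eqref{eq:sample}. Otherwise let $H$ have the mean and covariance of $Y'$. By Lemma~\ref{lem:rigid}, $Y'\preceq_m(1+3\eta_0)H$, which gives the second claim in~(a). For simple $A$, Lemma~\ref{lem:poly} gives
\[
Y(A)\le\delta+Y'[P_A^2]\le\delta+(1+3\eta_0)(H(A)+\eta_0)\le H(A)+6\eta_0.
\]
The same bound for the complement of $A$ completes~(a).

\emph{Case 2: $Y[f]=\delta$.} Define
\[
\Psi(x_1,\dots,x_r)=f\Bigl(\sum_ic_ix_i\Bigr)\prod_i\one_{q(x_i)<1}.
\]
The measure $Z(Y_q)$ only decreased during the run. So the argument for \eqref{eq:filter} gives $(1+\eta_0)Z(Y_q)[q]\le\delta$ for the final $q$, and hence
\[
Y^{\otimes r}[\Psi]\le(1-\eta_0/2)\,\delta.
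\]
Choose $i\in[r]$ uniformly, draw $x_1,\dots,x_{i-1}$ from $U$, and draw $x_{i+1},\dots,x_r$ from $Y$. Return $f$ and the function $\phi$ obtained from $\Psi$ by fixing all arguments except the $i$-th to these values.

Fix $j$ and suppose that $f$ is not a witness for $j$. Then $|G_j[f]-\delta|\le\beta+\xi\le\eta_0\delta/8$. Under $G_j^{\otimes r}$, the vector $z=\sum c_ix_i$ has law $G_j$ and has correlation $c_i$ with $x_i$. Since $|c_i|\le1/3$, two-function hypercontractivity gives
\[
\mathbb E\,f(z)f(x_i)\le\|f\|_{L^{4/3}(G_j)}^2\le(2\delta)^{3/2}.
\]
As $\one_{q\ge1}\le f$, it follows that $G_j^{\otimes r}[\Psi]\ge G_j[f]-3r\delta^{3/2}\ge(1-3\eta_0/16)\delta$. In each single argument, $\Psi$ has superlevel sets in $\cA$. Replacing $G_j$ by $U_j$ one argument at a time therefore costs at most $r\xi\le\eta_0\delta/16$. We conclude that
\[
U_j^{\otimes r}[\Psi]-Y^{\otimes r}[\Psi]\ge\eta_0\delta/4=4r\beta.
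\]
By telescoping, there is an index $i$ for which $U_j[\phi]-Y[\phi]$ has expectation at least $4\beta$ when $x_1,\dots,x_{i-1}$ are drawn from $U_j$. This difference is at most one, so it is at least $\beta$ with probability at least $\beta$. The procedure picks this index and draws all of $x_1,\dots,x_{i-1}$ in $S_j$ with probability at least $(w/2)^r/r$. Conditionally on that event, these points are independent with law $U_j$.
\end{proof}

\subsection{Avoiding the background}

\begin{lemma}\label{lem:avoid}
Suppose that the self-test on $Y$ returns $H$ and that the background has deficit at most $a/\eta$. For $i\in F$ let $B_i=\{H_i\ge\xi^2H\}$. If $Y(B_i)>\eta^2/2$, then in time $\poly(n)$ we can find two functions such that, for every $j\notin F$ with $v_j\ge a$, one of them is a witness for $j$.
\end{lemma}

\begin{proof}
Let $\Gamma=100/\eta^2$. Filter $V$ against $\Gamma H$ to obtain $q_1$. Then filter the signed measure $\one_{q_1<1}(U-V)$ against $(\Gamma a/\eta)H$ to obtain $q_2$. Put $s=\one_{q_1<1}\one_{q_2<1}$, and return $1-s$ and $\one_{B_i}$.

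We first show that $Y[1-s]$ is small. By \eqref{eq:filter}, $\Gamma H[q_1]\le V(\R^d)\le2$. Let $g=\one_{q_1<1}\min(1,q_2)$. By \eqref{eq:filter}, and by \eqref{eq:bg} applied to $1-g$,
\[
\frac{\Gamma a}\eta H[q_2]\le(U-V)[g]=(U-V)[1]+(V-U)[1-g]\le\frac a\eta+\sqrt\xi\le\frac{2a}\eta.
\]
So Lemma~\ref{lem:test}(a) gives $Y[1-s]\le\delta+8/\Gamma\le\eta^2/10$. If $U_j[1-s]\ge\eta^2/5$, then $1-s$ is a witness. Assume from now on that $U_j[1-s]<\eta^2/5$.

Let $W=\{G_j\ge G_i\}$, and let $A$ be the simple set $B_i\cap W$. By \eqref{eq:near}, \eqref{eq:sep} and \eqref{eq:sample},
\[
U_j(W^c)\le2\xi,\qquad H(A)\le\xi^{-2}H_i(W)\le\xi^{-2}\sqrt{2G_i(W)}\le\eta_0.
\]
Thus the polynomial $P=P_A$ has $H[P^2]\le2\eta_0$ and $H[P^4]\le1$. Let $U^F$ be the restriction of $U$ to $S_F$. Since $j\notin F$ and $v_j\ge a$,
\[
a\,U_j[s\one_A]\le(U-U^F)[sP^2]=(U-V)[sP^2]+(V-U^F)[sP^2].
\]
The second filter bounds the first term by $2\Gamma a\eta_0/\eta$. In the second term we truncate $P^2$ at $T=\xi^{-1/4}$. By \eqref{eq:bg}, the first filter and \eqref{eq:xi},
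\[
(V-U^F)[sP^2]\le(V-U^F)[s\min(P^2,T)]+\frac{V[sP^4]}T\le T\sqrt\xi+\frac\Gamma T\le\frac{\Gamma a\eta_0}\eta.
\]
Hence $U_j[s\one_A]\le3\Gamma\eta_0/\eta=\eta^2/10$. It follows that
\[
U_j(B_i)\le U_j[1-s]+U_j[s\one_A]+U_j(W^c)\le0.4\,\eta^2,
\]
so $\one_{B_i}$ is a witness.
\end{proof}

\subsection{The inner stage}

\begin{algo}[Inner stage]
A \emph{run} starts from $Y=U$ and performs at most $R=\lceil4\log(2/w)/\beta^2\rceil+1$ of the following iterations.
\begin{enumerate}
\item Apply the self-test to $Y$. If it returns functions, propose them. If it returns $H$, take the first case that applies:
\begin{enumerate}[(a)]
\item if $\sum_x(Y(x)-U(x)/a)_+>\eta/4$, propose the indicator of $\{Y>U/a\}$;
\item if $Y[\rho]<b-\eta/4$, propose $\rho$;
\item if $Y(B_i)>\eta^2/2$ for some $i\in F$, propose the functions of Lemma~\ref{lem:avoid};
\item otherwise stop and return $\nu=\min(Y,U/a)$ and $H$.
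\end{enumerate}
\item Choose a proposed function $\phi$ and a sign uniformly at random. Multiply $Y$ by $1\pm\beta\phi/2$ and normalize.
\end{enumerate}
Perform up to $\lceil(4/p_*)^R\log(1/\xi)\rceil$ independent runs, and fail if none of them returns.
\end{algo}

\paragraph{Proof of (i)}
In case (d) we have $\nu\le Y$, and the two measures differ by mass at most $\eta/4$. So $(\nu,H)$ is a piece of level $a$ by Lemma~\ref{lem:test}(a), and $\nu[\rho]\ge b-\eta/2$. For $i\in F$ we have $H_i(B_i^c)\le\xi^2$. By \eqref{eq:near} and \eqref{eq:sample}, $U_i(B_i^c)\le3\xi$. Thus $\nu(S_i)\le Y(B_i)+3\xi/a\le\eta^2$, and $\nu(S_F)\le k\eta^2\le\eta$.

\paragraph{Proof of (ii)}
Fix $j$ as in the statement. In case (a) the proposed function is a witness for $j$, because $U_j\le U/a$. In case (b) it is a witness because $U_j[\rho]\ge b$. Together with Lemmas~\ref{lem:test} and~\ref{lem:avoid}, this shows that every iteration that does not return chooses a function and a sign with $\pm(U_j[\phi]-Y[\phi])\ge\beta$, with conditional probability at least $p_*/4$. For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x$. So such an iteration changes $\KL(U_j\|Y)$ by
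\[
-U_j[\log(1\pm\beta\phi/2)]+\log(1\pm\beta Y[\phi]/2)\le-\beta^2/2+\beta^2/4=-\beta^2/4.
\]
Initially $\KL(U_j\|U)=\log(1/v_j)\le\log(2/w)$, so there cannot be $R$ such iterations in a row from the start. Hence a run returns with probability at least $(p_*/4)^R$, and all runs fail with probability at most $\xi$. The running time follows from $r,1/\beta\le\poly(1/\eta)$.\qed

\section{Proofs of the outer stage lemmas}\label{app:outer}

\begin{proof}[Proof of Lemma~\ref{lem:ov}]
Let $A=\{H\ge G_i\}$. Then $\ov(G_i,H)=G_i(A)+H(A^c)\ge U_i(A)+\nu(A^c)-2\eta$. The restriction of $\min(1,a/v_i)\,\nu$ to $S_i$ is at most $U_i$ and at most $\nu$. Its mass is therefore at most $U_i(A)+\nu(A^c)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:owner}]
For $j\in[k]$, consider the quadratic $p_j=\log(G_j/H)$ and the sets
\[
A_j=\{|p_j|<\Lambda\}\ \subseteq\ A_j^+=\{|p_j|<16\lambda^2\Lambda\}.
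\]
Put $x_j=H(A_j)$. We have $H(p_j\ge\Lambda)\le\xi$ and $G_j(p_j\le-\Lambda)\le\xi$. Hence
\begin{equation}\label{eq:core}
\nu(S_j)\le\nu(A_j)+\nu(p_j\ge\Lambda)+U_j(p_j\le-\Lambda)/a\le x_j+3\eta.
\end{equation}
On $A_i^+\cap A_j^+$ we have $H\le\xi^{-16\lambda^2}\min(G_i,G_j)$. So \eqref{eq:sep} gives $H(A_i^+\cap A_j^+)\le\xi$ for $i\ne j$. On the other hand, Fact~\ref{f:nsv} gives $H(A_j^+)\ge1-e^{-\lambda x_j}$.

Let the owner $i$ maximize $x_i$, and put $y=\sum_{j\ne i}x_j$. For $j\ne i$,
\[
2(1-e^{-\lambda x_j})\le H(A_i^+)+H(A_j^+)\le1+\xi.
\]
This forces $\lambda x_j\le1$, and hence $H(A_j^+)\ge\lambda x_j/2$. The Bonferroni inequality for $A_i$ and the sets $A_j^+$ with $j\ne i$ now gives
\[
x_i+\lambda y/2\le1+k^2\xi.
\]
By \eqref{eq:core} we also have $1-\eta\le\nu(S)\le\nu(S_0)+x_i+y+3k\eta$. Combining the two bounds gives $(\lambda/2-1)y\le\nu(S_0)+5k\eta$. Since $\lambda/2-1=1/\kappa$, another use of \eqref{eq:core} proves \eqref{eq:stray}. It follows that $\nu(S_i)\ge1-(1+\kappa)\nu(S_0)-9k\eta$, and Lemma~\ref{lem:ov} gives \eqref{eq:tv}.
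\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bg}]
If $F=\emptyset$, then $2\ell a\ge1$ and we take $V=0$. Otherwise partition $\R^d$ into cells $R_i$, $i\in F$, according to which density $H_i$ is largest. By \eqref{eq:near}, $\ov(H_i,H_j)\le2\sqrt{2\ov(G_i,G_j)}$. Using \eqref{eq:near} once more, and then \eqref{eq:sep}, we get
\[
G_i(R_i^c)\le\Bigl(2\sum_{j\in F\setminus\{i\}}\ov(H_i,H_j)\Bigr)^{1/2}\le\xi.
\]
So the restriction of $\cX$ to $R_i$ differs from $w_iG_i$ by a signed measure of total mass at most $3\ell a$ in absolute value. By counting fresh samples in $R_i$ we obtain $\hat w_i$ with $|\hat w_i-w_i|\le4\ell a$.

Put $\Delta=a\Theta^3$, and consider $i$ with $\hat w_i>\Delta$. The law of $\cX$ conditioned on $R_i$ is within distance $O(\ell a/\hat w_i)$ of $G_i$. Fact~\ref{f:rme} gives a Gaussian $\hat G_i$ within distance $O(\ell a\Lambda^{3/2}/\hat w_i)\le10^{-3}$ of $G_i$. By \eqref{eq:near}, outside a set of $\hat G_i$-measure $\xi$ we have
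\[
\log(\hat G_i/G_i)\le O(\ell a\Lambda^{5/2}/\hat w_i)\le\Delta/(2\hat w_i).
\]
Since $(1-u)e^{u/2}\le1-u/2$ on $[0,1]$, outside this set $(\hat w_i-\Delta)\hat G_i\le(\hat w_i-\Delta/2)G_i\le w_iG_i$.

Let $V$ be the sum, over these $i$, of $\hat w_i-\Delta$ times the empirical distribution of $n$ draws from $\hat G_i$. By uniform convergence and \eqref{eq:sample}, every $A\in\cA$ satisfies
\[
V(A)\le\sum_{i\in F}w_iG_i(A)+O(k\xi)\le U(A\cap S_F)+\sqrt\xi.
\]
The mass of $V$ is at least $\sum_{i\in F}(w_i-2\Delta)\ge1-2\ell a-2k\Delta\ge1-a\Theta^5$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lb}}\label{app:lb}

\subsection{Part (a)}

For $t\in[d]$ let $G^{(t)}=\cN(0,I-(1-\alpha^2)e_te_t^\top)$. Then $\alpha G^{(t)}\le\Phi$, so there is a distribution $Q^{(t)}$ with $w_1G^{(t)}+\e Q^{(t)}=(w_1+\e)\Phi$. These $d$ instances produce the same data.

Let $\omega=\ov(\cN(0,1),\cN(0,\alpha^2))$ and $A_t=\{G^{(t)}>\Phi\}$. For a hypothesis $H$, put $h=\min(H/\Phi,1/\alpha)$. Then $\Phi[h]\le1$, $\Phi[h^2]\le1/\alpha$, and
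\[
\ov(G^{(t)},H)\le G^{(t)}(A_t^c)+\Phi[h\one_{A_t}]\le\omega+\Cov_\Phi(h,\one_{A_t}).
\]
The events $A_t$ are independent under $\Phi$, so by Bessel's inequality the squared covariances sum to at most $1/(4\alpha)$. Let $\tau=\min(\omega,1-\omega)/2$. Each $H$ then has overlap above $\omega+\tau$ for at most $1/(4\alpha\tau^2)$ values of $t$. For large $d$, the whole list achieves such an overlap for at most $d/4$ values. So for some $t$ it does so with probability at most $1/4$. Finally, the interval $|x|\le\alpha\sqrt{2\log(2/\alpha)}$ shows that $\omega=O(\alpha\sqrt{\log(2/\alpha)})$, and the interval $|x|\le1$ shows that $1-\omega=\Omega(1-\alpha)$.\qed

\subsection{Part (b)}

We use the following result of~\cite{DKS17}; see also~\cite[Chapter~8]{DKbook}. Let $\pi$ be a fixed law on $\R$ that has the same first $s$ moments as $\cN(0,1)$ and finite $\chi^2$-divergence from it. Let $\pi_v$ be the law that equals $\pi$ along an unknown unit vector $v$ and is independent standard Gaussian on $v^\perp$. For large $d$, distinguishing $\pi_v$ from $\Phi$ needs $2^{d^{\Omega(1)}}$ statistical queries or tolerance $d^{-\Omega(s)}$.

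Let $s$ be the largest odd integer not exceeding $1/(4\alpha^2)$, and let $y$ follow the $s$-point Gauss--Hermite quadrature rule. By the Christoffel formula, its atom at zero has mass
\[
\Bigl(\sum_{2j<s}\tbinom{2j}j4^{-j}\Bigr)^{-1}\ge\frac1{2\sqrt s}\ge\alpha.
\]
Let $\pi$ be the law of $\sqrt{1-\sigma^2}\,y+\sigma g$, with $g$ an independent standard Gaussian. It satisfies the hypotheses above, and $\pi_v\ge\alpha G_1$ for $G_1=\cN(0,I-(1-\sigma^2)vv^\top)$. So $(w_1+\e)\pi_v$ together with the known groups is a valid instance.

For each hypothesis $H$, take a unit vector $u$ of least variance under $H$ and query the slab $|\langle u,x\rangle|\le\sqrt\sigma$. If $\ov(G_1,H)\ge\tau$, the one-dimensional Bhattacharyya coefficient shows that the variances of $G_1$ and $H$ agree within a factor $4\tau^{-4}$ in every direction. Then $G_1$ has variance at most $16\tau^{-8}\sigma^2$ along $u$. For small $\sigma=\sigma(\alpha,\tau)$, the slab has mass at least $\alpha/2$ under $\pi_v$, whereas every such slab has mass at most $\alpha/4$ under $\Phi$. Hence the list distinguishes $\pi_v$ from $\Phi$ with $\poly(d)$ further queries.\qed

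\section{Polynomial upper bounds for simple sets}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We may assume $H=\Phi$. Let $\tau$ be a small constant multiple of $\eta_0$, and let $N$ be an even integer that is a large constant multiple of $\tau^{-2}\log^5(1/\tau)$.

\emph{Step 1: few features.} Let $p$ be one of the quadratics defining $A$. We may assume that it is nonconstant and has variance one. In a suitable orthonormal basis,
\[
p=p_0+\sum_i\bigl(a_i(x_i^2-1)+b_ix_i\bigr),\qquad\sum_i(2a_i^2+b_i^2)=1.
\]
Put $\Delta_j=\sum_{|a_i|\le2^{-j}}(2a_i^2+b_i^2)$. Let $J=O(\log(N/\tau))$ be the least $j\ge0$ with $N4^{-j}\le\max(\Delta_j,\tau^2)$, and let $\sigma^2=\max(\Delta_J,N4^{-J})$. Define, for $0\le j<J$,
\[
y_*=\frac1\sigma\sum_{|a_i|\le2^{-J}}\bigl(a_i(x_i^2-1)+b_ix_i\bigr),\qquad
y_{j,\pm}=\Bigl(\sum_{\pm a_i\in(2^{-j-1},2^{-j}]}2^j|a_i|\Bigl(x_i+\frac{b_i}{2a_i}\Bigr)^2\Bigr)^{1/2}.
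\]
Then $p(x)=\bar p(y(x))$, where $\bar p(y)=\text{const}+\sigma y_*+\sum_j2^{-j}(y_{j,+}^2-y_{j,-}^2)$.

Every feature has norm $O(\sqrt N)$ in $L^{4N}(\Phi)$. For $y_{j,\pm}$ this follows from Gaussian concentration, since it is $1$-Lipschitz and $\Phi[y_{j,\pm}^2]\le2\cdot4^j\Delta_j\le2N$. For $y_*$, Bernstein's moment inequality gives the bound $O(\sqrt{N\Delta_J}+N2^{-J})/\sigma=O(\sqrt N)$.

\emph{Step 2: small boundary.} Direct computation gives $\|\nabla\bar p(y(x))\|^2\le\sigma^2+2\|\nabla p(x)\|^2$. Either $\sigma\le\tau$, or $\sigma^2=\Delta_J\ge N4^{-J}$. In the second case, the sum of $(2a_ix_i+b_i)^2$ over $|a_i|\le2^{-J}$ has mean at least $\sigma^2$ and variance at most $16\sigma^4/N$. So $\|\nabla p\|^2\ge\sigma^2/2$ with probability at least $1-64/N$. In both cases, with that probability, all $y'$ within distance $2\tau$ of $y(x)$ satisfy
\[
|\bar p(y')-p(x)|\le4\tau\|\nabla p(x)\|+6\tau^2.
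\]
By Fact~\ref{f:anti}, the right-hand side is less than $|p(x)|$ except with probability $O(\tau)$.

Concatenate the features of both quadratics into $y(x)\in\R^s$, where $s=O(\log(N/\tau))$. Define $\bar A\subseteq\R^s$ by the Boolean formula for $A$, with each $p$ replaced by $\bar p$. Let $\bar A^t$ be the open $t$-neighborhood of $\bar A$, and let $A'=\{x:y(x)\in\bar A^{2\tau}\}$. We have shown that $\Phi(A')\le\Phi(A)+O(\tau)$.

\emph{Step 3: mollification.} Let $u\in\R^s$ have independent coordinates with density proportional to $(\sin t/t)^{2l}$. Each coordinate has absolute value at least $2$ with probability $O(4^{-l})$. So for some $l=O(\log(s/\tau))$, the vector $z=\tau u/(2\sqrt s)$ has $\|z\|<\tau$ with probability at least $1-\tau$. Put $g(y)=\Pr(y+z\in\bar A^\tau)$. Then
\[
\one_A-\tau\le g(y(x))\le\one_{A'}+\tau.
\]
The function $g$ takes values in $[0,1]$, and its Fourier transform is supported in the ball of radius $B=4ls/\tau$. By Bernstein's inequality for band-limited functions, its $N$-th derivative in any unit direction is at most $B^N$ in absolute value. Its Taylor polynomial $T$ of degree $N-1$ at the origin therefore satisfies
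\[
|g(y)-T(y)|\le E(y):=(B\|y\|)^N/N!.
\]
The functions $g$, $T$ and $E$ are even in every coordinate $y_{j,\pm}$. So $T(y(x))$ and $E(y(x))$ are polynomials in $x$ of degree at most $2N$. By Step~1 and the choice of $N$,
\[
\|E(y(x))\|_{L^4(\Phi)}\le\bigl(O(B\sqrt{s/N})\bigr)^N\le2^{-N}.
\]
Set $P_A=T(y(x))+E(y(x))+\tau$. Then $\one_A\le P_A\le\one_{A'}+2\tau+2E(y(x))$. By the triangle inequality in $L^2$ and $L^4$, both $\Phi[P_A^2]$ and $\Phi[P_A^4]$ are at most $\Phi(A)+O(\tau)\le\Phi(A)+\eta_0$. The lemma follows with $m=4N$.
\end{proof}

\end{document}
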